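# Minimax goodness-of-fit testing against arbitrary states in quantum homodyne tomography with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test whether a light beam is in a prescribed quantum state, from $n$ homodyne measurements of efficiency $\eta\in]0,1]$. The entries of the prescribed density matrix decrease like $e^{-B(j+k)^{r/2}}$, and nothing is assumed about the true state. For ideal detection, the squared minimax separation rate has exact order $n^{-1}(\log n)^{5/(2r)}$. With noise, we find its exact asymptotic constant for $r<1$ and its exact leading exponent for $1\le r<2$. A decay assumption on the alternative improves this exponent in the first range and not in the second. For $r=2$ the rate is polynomial, and we determine its exponent within a factor $1/\eta$.

**AMS subject classifications:** Primary 62G10, 62G20; secondary 81V80.
**Keywords and phrases:** Density matrix, Goodness-of-fit test, Minimax lower bounds, Quantum homodyne tomography, Sharp asymptotics.

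A light source is tested because it may be faulty, and a faulty source need not produce a state as regular as the intended one. The goodness-of-fit test of Meziani [16] assumes this regularity, and the optimality of its rates was left open. We remove the assumption, obtain faster rates for the problem of [16], and prove lower bounds. The main observation is that homodyne data control the photon distribution of the true state, and positivity of the density matrix then controls the coherences hidden by the noise. Section 1 collects the physical notions. Section 2 describes the model and earlier work. The test and the results are in Section 3, and the proofs are in Section 4 and the Appendix.

## 1. Physical background

The standard facts of this section can be found in [9].

### *1.1. States and quadratures*

A state is a positive operator of trace one on $\mathbb L_2(\mathbb R)$, and $\mathcal S$ is the set of all states. Let $\mathbf Q,\mathbf P$ be the position and momentum operators. For $\alpha=(u,v)=(t\cos\phi,t\sin\phi)$ and a trace class operator $A$, put
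$$D(\alpha)=e^{i(u\mathbf Q+v\mathbf P)},\qquad \widetilde W_A(\alpha)=\operatorname{Tr}(AD(\alpha)).$$
The map $A\mapsto\widetilde W_A$ extends to an isometry from the Hilbert–Schmidt operators onto $\mathbb L_2(\mathbb R^2,d\alpha/2\pi)$:
$$\|A\|_2^2=\int_{\mathbb R}\int_0^{2\pi}|\widetilde W_A(t\cos\phi,t\sin\phi)|^2\,\frac{d\phi}{2\pi}\,\frac{|t|}2\,dt.\tag{1}$$
We have $\operatorname{Tr}A=\widetilde W_A(0)$, and $A$ is self-adjoint if and only if $\widetilde W_A(-\alpha)=\overline{\widetilde W_A(\alpha)}$. Moreover,
$$\widetilde W_{D(\alpha)AD(\alpha)^*}(u',v')=e^{i(uv'-vu')}\,\widetilde W_A(u',v').\tag{2}$$

Let $p_A(\cdot,\phi)$ be the integrable function with Fourier transform $t\mapsto\widetilde W_A(t\cos\phi,t\sin\phi)$. It is linear in $A$, and nonnegative if $A\ge0$. For a state, it is the probability density of the quadrature $\mathbf Q\cos\phi+\mathbf P\sin\phi$.

### *1.2. Fock basis*

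Let $\psi_k(x)=(\sqrt\pi2^kk!)^{-1/2}H_k(x)e^{-x^2/2}$, where $H_k$ is the Hermite polynomial. Write
$$A_{j,k}=\langle\psi_j,A\psi_k\rangle,\qquad E_{j,k}=|\psi_j\rangle\langle\psi_k|,\qquad R_k=\sqrt{2k}.$$
The function $\widetilde W_{E_{j,k}}(\alpha)=e^{i(k-j)\phi}\langle\psi_k,e^{it\mathbf Q}\psi_j\rangle$ is $e^{-|\alpha|^2/4}$ times a polynomial of degree $j+k$ in $(u,v)$. By counting dimensions, the product of $e^{-|\alpha|^2/4}$ with any polynomial of degree at most $m$ comes from a matrix supported on $j+k\le m$.

The following elementary bounds are proved in the Appendix.

**Lemma 1.** *For $j,k\ge0$, $s\in\mathbb R$ and $\alpha\in\mathbb R^2$,*

1. $\int e^{sx}\psi_k^2(x)\,dx\le \exp(s^2/4+R_k|s|)$,
2. $|\langle\psi_j,D(\alpha)\psi_k\rangle|\le\exp(-(|\alpha|-R_j-R_k)_+^2/4)$,
3. $|\langle\psi_j,D(\alpha)\psi_k\rangle|\le\exp(-(R_j-R_k-|\alpha|)_+^2/4)$.

### *1.3. Examples of quantum states*

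For $b>0$, the *thermal* state $\Theta_b=(1-e^{-2b})\sum_ke^{-2bk}E_{k,k}$ satisfies $\widetilde W_{\Theta_b}(\alpha)=e^{-|\alpha|^2\coth(b)/4}$.

For $w\ge1$ and $s\in\mathbb R$, the *squeezed* vector is $\psi^{w,s}(x)=(\pi w)^{-1/4}e^{-x^2/(2w)+isx/2}$. The state $\Sigma_w=|\psi^{w,0}\rangle\langle\psi^{w,0}|$ satisfies $\widetilde W_{\Sigma_w}(u,v)=e^{-(wu^2+v^2/w)/4}$. If $\beta=\tanh b<1/w$, then
$$\sum_ke^{2bk}|\langle\psi_k,\psi^{w,s}\rangle|^2=\frac{1-\beta}{\sqrt{(1-\beta w)(1-\beta/w)}}\exp\Big(\frac{\beta s^2}{4(1-\beta/w)}\Big).\tag{3}$$
For $b<0$, this is the Gaussian integral given by (1) for the overlap with $\Theta_{-b}$. It extends to the stated range by analytic continuation, since the left side is a power series in $e^{2b}$ with nonnegative coefficients.

## 2. Problem formulation

### *2.1. Statistical model*

We observe $n\ge2$ independent copies of $(Y,\Phi)$, where $Y=\sqrt\eta X+\sqrt{(1-\eta)/2}\,\xi$. The phase $\Phi$ is uniform on $[0,\pi]$, $X$ has conditional density $p_\rho(\cdot,\Phi)$, and $\xi$ is an independent standard Gaussian. The efficiency $\eta\in]0,1]$ is known.

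Replacing $(Y,\Phi)$ by $(-Y,\Phi+\pi)$ with probability $1/2$ gives an equivalent experiment. We therefore take $\Phi$ uniform on the whole circle and allow randomized tests. Put
$$\gamma=\frac{1-\eta}{4\eta},\qquad Z=\frac Y{\sqrt\eta}=X+\sqrt{2\gamma}\,\xi .$$
Let $q_A(\cdot,\phi)$ be the convolution of $p_A(\cdot,\phi)$ with $\mathcal N(0,2\gamma)$. Then $(Z,\Phi)$ has density $q_\rho$ with respect to $d\mu=dz\,d\phi/2\pi$. We use two tail functions,
$$F_\rho(y)=P_\rho(|Z|\ge y),\qquad G_\rho(x)=\sum_{k:\,R_k\ge x}\rho_{k,k}.$$
The marginal density of $X$ is $\sum_k\rho_{k,k}\psi_k^2$, so $F_\rho=\sum_k\rho_{k,k}F_{E_{k,k}}$.

For $B>0$, $0<r\le2$ and $L\ge1$, the class of [16] is
$$\mathcal R=\mathcal R(B,r,L)=\{\rho\in\mathcal S:\ |\rho_{j,k}|\le Le^{-B(j+k)^{r/2}}\}.$$
Number, coherent, cat, squeezed and thermal states belong to it with $r=2$ and suitable $B,L$.

### *2.2. Statistical tests*

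Fix $\lambda\in]0,1[$. For a state $\tau$ and a set $\mathcal A\subset\mathcal S$, let $\varphi_n(\tau,\mathcal A)$ be the infimum of the $\varphi>0$ for which some test $\Omega_n$ satisfies
$$P_\tau[\Omega_n=1]+\sup_{\rho\in\mathcal A,\ \|\rho-\tau\|_2\ge\varphi}P_\rho[\Omega_n=0]\le\lambda .$$
The minimax separation rate is
$$\varphi_n(\mathcal A)=\sup_{\tau\in\mathcal R}\varphi_n(\tau,\mathcal A).$$
The problem of [16] is $\mathcal A=\mathcal R$. Our main object is $\mathcal A=\mathcal S$. Clearly $\varphi_n(\mathcal R)\le\varphi_n(\mathcal S)$.

### *2.3. Outline of results*

Meziani [16] bounded $\varphi_n(\mathcal R)$ from above for $\eta>1/2$. Better bounds follow by plugging in the estimator of Aubry, Butucea and Meziani [3], of which [1] gives an adaptive version. Both sets of rates are recalled in Table 1, and both require $\rho\in\mathcal R$. The lower bounds of [5, 14] concern estimation, over classes defined by the smoothness of the Wigner function. Minimax testing is studied in [4] for classical deconvolution and in [12] for the Radon transform in white noise.

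In the physics literature, *pure* target states are certified through their fidelity, under weak assumptions or none on the true state [2, 6], and also with lossy detectors [19]. Here the target may be mixed, and we ask for the minimax rate.

Several of our tools are borrowed. The quadratic statistic is a variant of those of [4, 15], and a test of this kernel type was suggested in [16]. The tail statistic is that of Daniels [7] and Simes [17]. The lower bounds use Ingster's random signs [13], high-frequency perturbations in the spirit of [5], and Ingham's cut-off functions [11]. They also use the Hermite structure of the Radon transform [8], recently applied to homodyne Fisher information in [10].

## 3. Testing procedure and results

### *3.1. Frequency cut-off*

The test has one bandwidth $T\ge6$. We always write $S=T-4\sqrt{\log T}$. Let $\Pi_T$ be the orthogonal projection which restricts $\widetilde W_A$ to $|\alpha|\le T$ and keeps its angular frequencies $|d|\le T^2$. Put
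$$\mathcal B_T(A)^2=\sum_{R_j+R_k>S}|A_{j,k}|^2 .$$

**Proposition 1.** *Every Hilbert–Schmidt operator $A$ satisfies*
$$(1-1/T)\|A\|_2\le\|\Pi_TA\|_2+\mathcal B_T(A).$$

### *3.2. Testing procedure*

Consider the complex functions of $(t,d)$, with $|t|\le T$, $d\in\mathbb Z$ and $|d|\le T^2$. They form a real Hilbert space with squared norm $\sum_d\int|f(t,d)|^2\frac{|t|}2dt$. Define
$$\Psi_\ell(t,d)=e^{\gamma t^2+itZ_\ell-id\Phi_\ell},\qquad M_n=\frac1{n(n-1)}\sum_{\ell\ne m}\langle\Psi_\ell-E_\tau\Psi_1,\Psi_m-E_\tau\Psi_1\rangle .$$
Let $\widehat F_n(y)=n^{-1}\#\{\ell:|Z_\ell|\ge y\}$, and set
$$\kappa=17/\lambda,\qquad t_n^2=2T^{5/2}e^{2\gamma T^2}/n.$$
The test is
$$\Omega_n=\mathbb 1\big(M_n>\kappa t_n^2\ \text{ or }\ \widehat F_n(y)>\kappa F_\tau(y)\text{ for some }y\ge0\big).\tag{4}$$

### *3.3. Properties of the test statistics*

Write $\delta_T(\rho)=\|\Pi_T(\rho-\tau)\|_2$ and
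$$\mathcal U_n=\big\{\rho\in\mathcal S:\ \delta_T^2(\rho)\le2\kappa t_n^2,\quad F_\rho(y)\le2\kappa F_\tau(y)+\kappa/n\ \text{ for all }y\ge0\big\}.$$

**Proposition 2.** *For all states $\rho$ and $\tau$,*
$$E_\rho M_n=\delta_T^2(\rho),\qquad \operatorname{Var}_\rho M_n\le4t_n^2\delta_T^2(\rho)+4t_n^4 .$$
*Moreover, $P_\tau[\Omega_n=1]+\sup_{\rho\notin\mathcal U_n}P_\rho[\Omega_n=0]\le\lambda$.*

The next proposition bounds the photon distribution of a state in $\mathcal U_n$. It takes the place of an assumption on the alternative.

**Proposition 3.** *Let $\rho$ and $\tau$ be any states.*

1. *For $y\ge0$, $G_\rho(2y)\le24F_\rho(y)$.*
2. *Let $N_x$ be a Poisson variable of mean $x^2/2$. For $x,u\ge0$,*
$$(1-e^{-u^2/2})\,G_\rho(x+u)\le E\,G_\tau(\sqrt{2N_x})+x^2\big(\delta_T(\rho)+e^{-T^2/4}\big).$$
3. *Let $\eta<1$ and $0<b_0<b_1$. There is $C=C(b_0,b_1,\eta)$ such that, for $k\ge0$, $b\in[b_0,b_1]$ and $y=R_k(\cosh b+4\gamma\sinh b)$,*
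$$\rho_{k,k}\le C(1+k)^2F_\rho(y)\exp\Big(\frac{y^2}{\coth b+4\gamma}-bR_k^2\Big).$$

### *3.4. Main results*

The test (4) attains all the upper bounds below, with the bandwidths given in the proofs.

**Theorem 1.** *Let $\eta=1$.*

1. *There is an absolute constant $C$ such that, for every state $\tau$ and every $y\ge2$ with $F_\tau(y)\le1/n$,*
$$\varphi_n^2(\tau,\mathcal S)\le \frac{Cy^{5/2}}{\lambda n}.$$
2. *For $0<r\le2$, there are $c,C>0$, depending on $B,r,L,\lambda$, such that for $n$ large enough*
$$c\,\frac{(\log n)^{5/(2r)}}n\le\varphi_n^2(\mathcal R)\le\varphi_n^2(\mathcal S)\le C\,\frac{(\log n)^{5/(2r)}}n .$$

**Theorem 2.** *Let $0<\eta<1$, $0<r<2$ and $T_n=\sqrt{\log n/(2\gamma)}$. Then*
$$\varphi_n^2(\mathcal R)=\exp\big(-(2^{1-r}B+o(1))\,T_n^r\big).\tag{5}$$

1. *If $1\le r<2$, then (5) also holds for $\varphi_n^2(\mathcal S)$.*
2. *If $0<r<1$, then for every $\lambda\in]0,1[$,*
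$$\varphi_n^2(\mathcal S)=(1+o(1))\,\frac{2L}{Br}\,T_n^{2-r}e^{-BT_n^r}.$$

**Theorem 3.** *Let $0<\eta<1$ and $r=2$. Put*
$$\theta_-=\frac{\min(B,1)}{\min(B,1)+4\gamma},\qquad\theta_+=\frac{\tanh B\,(1+4\gamma\tanh B)}{\tanh B+4\gamma}.$$
*Then*
$$n^{-\theta_++o(1)}\le\varphi_n^2(\mathcal R)\le\varphi_n^2(\mathcal S)\le n^{-\theta_-+o(1)}.$$
*In addition, $\varphi_n^2(\mathcal R)\le n^{-B/(B+4\gamma)+o(1)}$ for every $B>0$.*

TABLE 1. *Upper bounds on the squared rate. The earlier bounds are quoted for $\eta>1/2$. Factors $1+o(1)$ in the exponents are omitted where they occur.*

| | Test of [16], $\rho\in\mathcal R$ | Plug-in of [3], $\rho\in\mathcal R$ | Test (4), $\rho$ arbitrary |
|---|---|---|---|
| $\eta=1$ | $n^{-1/2}(\log n)^{17/(6r)}$ | $n^{-1}(\log n)^{17/(3r)}$ | $n^{-1}(\log n)^{5/(2r)}$, exact order |
| $\eta<1$, $r<1$ | $e^{-2^{1-3r/2}BT_n^r}$ | $e^{-2^{1-r}BT_n^r}$ | $\frac{2L}{Br}T_n^{2-r}e^{-BT_n^r}$, exact constant |
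| $\eta<1$, $1\le r<2$ | $e^{-2^{1-3r/2}BT_n^r}$ | $e^{-2^{1-r}BT_n^r}$ | $e^{-2^{1-r}BT_n^r}$, exact exponent |
| $\eta<1$, $r=2$ | $n^{-B/(2B+8\gamma)}$ | $n^{-B/(B+4\gamma)}$ | $n^{-\theta_-}$ |

For $1/2<\eta<1$, our upper bounds on $\varphi_n(\mathcal R)$ have the exponents already obtainable from [3]. The new statements in that range are the bounds against arbitrary states and the lower bounds.

The change at $r=1$ has a simple cause. The noise hides the coherence between levels $j$ and $k$ when $R_j+R_k$ exceeds $T_n$. Positivity allows this coherence a squared size of about $e^{-B(R_j^r+R_k^r)}$. For $r>1$, this is largest at $R_j=R_k=T_n/2$. For $r<1$, it is largest at $R_j=0$, $R_k=T_n$, where the class $\mathcal R$ forbids so large a coherence.

The exponents in Theorem 3 do not coincide, and we do not determine the exact exponent of $\varphi_n(\mathcal S)$ for $r=2$. Since $\tanh B\le\min(B,1)$ and $1+4\gamma=1/\eta$, we always have $\theta_+\le\theta_-/\eta$. For $\eta=0.9$ and $B=1/2$, we get $\theta_-\approx0.818$ and $\theta_+\approx0.848$, whereas the exponent in [16] is about $0.409$.

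## 4. Proof

### *4.1. Proof of the Theorems*

Constants $c,C$ may depend on $B,r,L,\eta,\lambda$ and on fixed auxiliary parameters. The upper estimates are uniform in $\tau\in\mathcal R$ and $\rho\in\mathcal U_n$. We abbreviate $g=4\gamma$.

**Reduction for the upper bounds.** By Proposition 2, it suffices to bound $\|\rho-\tau\|_2$ for $\rho\in\mathcal U_n\cap\mathcal A$. For such $\rho$, Proposition 1 gives
$$(1-1/T)\|\rho-\tau\|_2\le\sqrt{2\kappa}\,t_n+\mathcal B_T(\rho)+\mathcal B_T(\tau).\tag{6}$$
By positivity, every state satisfies
$$\mathcal B_T(\rho)^2\le\sum_{R_j+R_k>S}\rho_{j,j}\rho_{k,k}.\tag{7}$$
Since $(R_j+R_k)^2\le4(j+k)$, we also have, as $T\to\infty$,
$$\sup_{\rho\in\mathcal R}\mathcal B_T(\rho)^2\le L^2\sum_{m>S^2/4}(m+1)e^{-2Bm^{r/2}}=e^{-(2^{1-r}B+o(1))T^r}.\tag{8}$$
Finally, $G_\tau(x)\le G(x):=L\sum_{R_k\ge x}e^{-BR_k^r}$. For $r<2$, comparison with an integral gives
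$$G(x)\sim L\int_x^\infty ue^{-Bu^r}du\sim\frac L{Br}x^{2-r}e^{-Bx^r}\qquad(x\to\infty).\tag{9}$$

**Reduction for the lower bounds.** Let $\sigma=\sigma_0\sum_ke^{-BR_k^r}E_{k,k}$, where $\sigma_0\in]0,1[$ makes the trace one. Put $\|\Delta\|_*^2=\sum_{j,k}e^{2B(j+k)^{r/2}}|\Delta_{j,k}|^2$. For $\Delta$ self-adjoint with trace zero,
$$\|\Delta\|_*\le\min(\sigma_0,1-\sigma_0)\quad\Longrightarrow\quad\sigma+\Delta\in\mathcal R.\tag{10}$$
The bound on the entries is immediate. By concavity, $R_j^r+R_k^r\le2(j+k)^{r/2}$. Hence $\|\sigma^{-1/2}\Delta\sigma^{-1/2}\|_2\le\|\Delta\|_*/\sigma_0\le1$, which gives positivity.

We use the standard fact that the two errors of any test between laws $P$ and $P'$ add up to at least $1-\frac12\sqrt{\chi^2(P',P)}$. In particular, if $\tau+\Delta\in\mathcal A$, then for large $n$
$$n\int q_\Delta^2/q_\tau\,d\mu\to0\quad\Longrightarrow\quad\varphi_n(\tau,\mathcal A)\ge\|\Delta\|_2 .\tag{11}$$

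***Proof of Theorem 1, upper bounds.*** Take $T=8y$, so that $S\ge T/2=4y$. By (7) and Proposition 3-(1), every $\rho\in\mathcal U_n$, including $\tau$, satisfies
$$\mathcal B_T(\rho)^2\le2G_\rho(2y)\le48F_\rho(y)\le144\kappa/n .$$
Then (6) proves part 1.

If $\tau\in\mathcal R$, Lemma 1-(1) and Chernoff's bound give
$$F_\tau(y)\le2e^{-y^2/4}+G(y/2)\le Ce^{-cy^r}.$$
So part 1 applies with $y=C(\log n)^{1/r}$. □

***Proof of Theorem 1, lower bound.*** For even integers $2\le d\le m$, define $A_{d,m}$ by
$$\widetilde W_{A_{d,m}}(t\cos\phi,t\sin\phi)=\sqrt2\cos(d\phi)\,\frac{t^me^{-t^2/4}}{\sqrt{2^mm!}}.$$
By Sections 1.1 and 1.2, $A_{d,m}$ is self-adjoint, has trace zero and is supported on $j+k\le m$. The Fourier transform of $H_m\psi_0^2$ is $(it)^me^{-t^2/4}$, so
$$p_{A_{d,m}}(x,\phi)=(-1)^{m/2}\sqrt2\cos(d\phi)\,\psi_m(x)\psi_0(x).$$
Thus the $A_{d,m}$ are orthonormal for the form $\int p_Ap_{A'}\psi_0^{-2}d\mu$.

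For the Hilbert–Schmidt product, different values of $d$ are orthogonal, and (1) gives
$$\operatorname{Tr}(A_{d,m-h}A_{d,m+h})=\frac{m!}{\sqrt{(m-h)!\,(m+h)!}}=\prod_{i=1}^h\Big(1-\frac h{m+i}\Big)^{1/2}.\tag{12}$$
This lies in $[1/2,1]$ when $h^2\le m/2$.

Let $J=\lfloor\frac12(\log n/(4B))^{1/r}\rfloor$. Split the even integers of $]2J^2,4J^2]$ into consecutive blocks $I_1,\dots,I_J$ of size $J$. For $d\in\{2,4,\dots,2J^2\}$ and $i\le J$, put
$$\Delta_{d,i}=J^{-1/2}\sum_{m\in I_i}A_{d,m}.$$
These $J^3$ operators are still orthonormal for the first form. By (12), $J/2\le\|\Delta_{d,i}\|_2^2\le J$.

Take independent uniform signs $\varepsilon_{d,i}$ and a small constant $c_0>0$. Set
$$\Delta_\varepsilon=a\sum_{d,i}\varepsilon_{d,i}\Delta_{d,i},\qquad a^2=\frac{c_0}{nJ^{3/2}}.$$
Then $\|\Delta_\varepsilon\|_*\le e^{B(2J)^r}aJ^{5/2}\le n^{1/4}aJ^{5/2}\to0$. By (10), $\sigma+\Delta_\varepsilon\in\mathcal R$ for large $n$.

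The variable $\|\Delta_\varepsilon\|_2^2/a^2$ is a sum of $J^2$ independent terms, one for each $d$. Each has mean at least $J^2/2$ and variance $2\sum_{i\ne i'}(\operatorname{Tr}\Delta_{d,i}\Delta_{d,i'})^2\le2J^4$. By Chebyshev's inequality, with probability at least $1-32/J^2$,
$$\|\Delta_\varepsilon\|_2^2\ge a^2J^4/4=c_0J^{5/2}/(4n).\tag{13}$$

Let $\Gamma$ be the Gram matrix of the $\Delta_{d,i}$ for the form $\int p_Ap_{A'}p_\sigma^{-1}d\mu$. Since $p_\sigma\ge\sigma_0\psi_0^2$, its operator norm is at most $1/\sigma_0$. Let $\varepsilon'$ be an independent copy of $\varepsilon$. The divergence of the mixture $E_\varepsilon P^{\otimes n}_{\sigma+\Delta_\varepsilon}$ from $P_\sigma^{\otimes n}$ satisfies
$$1+\chi^2=E(1+a^2\varepsilon^\top\Gamma\varepsilon')^n\le Ee^{na^2\varepsilon^\top\Gamma\varepsilon'}\le Ee^{n^2a^4|\Gamma\varepsilon'|^2/2}\le e^{c_0^2/(2\sigma_0^2)}.$$
Against the alternatives satisfying (13), the errors of any test therefore add up to at least
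$$1-\tfrac12\big(e^{c_0^2/(2\sigma_0^2)}-1\big)^{1/2}-32/J^2 .$$
This exceeds $\lambda$ for $c_0$ small and $n$ large. Hence $\varphi_n^2(\sigma,\mathcal R)\ge c_0J^{5/2}/(4n)$. □

***Proof of Theorem 2, upper bounds.*** Take $T=T_n-1$ if $r<1$, and $T=T_n-T_n^{r/2}$ if $r\ge1$. Then $t_n^2\le2T^{5/2}e^{-2\gamma T_n(T_n-T)}$. So both $t_n$ and $e^{-T^2/4}$ are $O(e^{-KT_n^r})$ for every $K>0$. The upper bound in (5) follows from (6) and (8).

Now let $\rho\in\mathcal U_n$ be arbitrary. By Proposition 3-(2), uniformly in $0\le x\le T$ and $u\ge0$,
$$(1-e^{-u^2/2})\,G_\rho(x+u)\le E\,G(\sqrt{2N_x})+o(G(T)).\tag{14}$$
Chernoff's bound for the Poisson law, with $m\log(m/\nu)-m+\nu\ge(\sqrt m-\sqrt\nu)^2$, gives
$$P\big(\pm(\sqrt{2N_x}-x)\ge u\big)\le e^{-u^2/2}.\tag{15}$$

*Case $1\le r<2$.* For $0<\epsilon<1$, (15) gives
$$E\,G(\sqrt{2N_x})\le G((1-\epsilon)x)+G(0)e^{-\epsilon^2x^2/2}.$$
Fix $b<B$ and take $\epsilon$ small. Then (14) with $u=2$ gives $G_\rho(x)\le Ce^{-bx^r}$ on $[0,T]$. At most $T^4$ pairs $(j,k)$ have $R_j,R_k<S$. By (7) and convexity of $x^r$,
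$$\mathcal B_T(\rho)^2\le2G_\rho(S)+CT^4e^{-2^{1-r}bS^r}\le C'T^4e^{-2^{1-r}bS^r}.$$
Insert this in (6) and let $b\uparrow B$.

*Case $r<1$.* By (9), $G(x+u)\sim G(x)$ whenever $u=o(x^{1-r})$. By (9) and subadditivity of $x^r$, we have $G(s)\le Ce^{B|s-x|^r}G(x)$ for all $s,x\ge0$. With (15), the ratios $G(\sqrt{2N_x})/G(x)$ are therefore uniformly integrable, and they tend to 1 in probability as $x\to\infty$.

Applying (14) with $u=2$, and then with $u=\log T$, we obtain
$$G_\rho\le CG\ \text{ on }[0,T],\qquad G_\rho\le(1+o(1))G\ \text{ on }[T/2,T].$$

Let $h=(\log T)^{2/r}$. In (7), the pairs with $\max(R_j,R_k)\ge S-h$ contribute at most
$$2G_\rho(S-h)\le(2+o(1))G(T_n).$$
For the other pairs, concavity gives
$$R_j^r+R_k^r\ge h^r+(S-h)^r=(\log T)^2+T_n^r+o(1).$$
For these indices $\rho_{j,j}\le G_\rho(R_j)\le CT^2e^{-BR_j^r}$. So these pairs contribute at most $CT^8e^{-B(\log T)^2-BT_n^r}=o(G(T_n))$.

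Since $2^{1-r}>1$, (8) gives $\mathcal B_T(\tau)^2=o(G(T_n))$. By (6), $\varphi_n^2(\mathcal S)\le(2+o(1))G(T_n)$, and (9) concludes. □

***Proof of Theorem 3, upper bounds.*** Put $\theta=B/(B+g)$ and $T^2=2\log n/(B+g)$. Then $t_n^2$ and the right side of (8) are both $n^{-\theta+o(1)}$. This proves the last assertion of the theorem.

The classes decrease with $B$, so for arbitrary alternatives we may assume $B\le1$. It remains to show that $\mathcal B_T(\rho)^2\le n^{-\theta+o(1)}$ on $\mathcal U_n$.

Let $V=\coth B+g$ and $y_0=\sqrt{V\log n}$. We have $F_\tau(y)\le CF_{\Theta_B}(y)\le Ce^{-y^2/V}$, and so
$$F_\rho(y)\le Ce^{-\min(y,y_0)^2/V}.\tag{16}$$
Write $m(b)=\cosh b+g\sinh b$, and fix $b_0\in]0,B[$ so small that $4Vm(b_0)^2\tanh b_0<1-\theta$.

Call the level $k$ *high* if $R_km(b_0)>y_0$. The levels with $R_k\ge2y_0$ have total mass at most $C/n$, by Proposition 3-(1). There are $O(\log n)$ other levels. By (16) and Proposition 3-(3) with $b=b_0$, each high one among them has mass at most $n^{-\theta+o(1)}$. Hence the pairs containing a high level contribute at most $n^{-\theta+o(1)}$ to (7).

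If $k$ is not high, let $b_k$ be the largest $b\in[b_0,B]$ with $R_km(b)\le y_0$. Either $b_k=B$ or $R_km(b_k)=y_0$. In both cases, (16) and Proposition 3-(3) give
$$\rho_{k,k}\le n^{-c_k+o(1)}e^{-b_kR_k^2},\qquad c_k=1-\frac V{\coth b_k+g}.$$

Put $u_k=B/b_k-1$. The function $s/\sinh s$ decreases, and $\sinh2B\le4B$ because $B\le1$. Therefore
$$\coth b_k-\coth B=\int_{b_k}^B\frac{ds}{\sinh^2s}\ge\frac{Bu_k}{\sinh^2B}\ge\frac{u_k}2\coth B .$$
Since $1+g\tanh B\le1+g/B=1/\theta$, it follows that
$$c_k\ge\frac{u_k}{u_k+2(1+g\tanh B)}\ge\frac{\theta u_k}{2+u_k}.$$

If $R_j+R_k>S$, the Cauchy–Schwarz inequality gives $b_jR_j^2+b_kR_k^2\ge BS^2/(2+u_j+u_k)$. Also $BS^2=(2\theta+o(1))\log n$. Since
$$\frac2{2+u_j+u_k}+\frac{u_j}{2+u_j}+\frac{u_k}{2+u_k}\ge1,$$
we get $\rho_{j,j}\rho_{k,k}\le n^{-\theta+o(1)}$. There are only $O(\log^2n)$ such pairs. □

***Proof of the lower bounds in (5) and in Theorem 3.*** Fix $w\ge1$, with $w<\coth B$ if $r=2$. For a sequence $s=s_n\to\infty$ chosen below, put
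$$\Delta=\frac1{2i}\big(|\psi^{w,s}\rangle\langle\psi^{w,-s}|-|\psi^{w,-s}\rangle\langle\psi^{w,s}|\big).$$
This operator is self-adjoint with trace zero, and $\|\Delta\|_2^2=(1-e^{-ws^2/2})/2\to1/2$. Moreover,
$$\widetilde W_\Delta(u,v)=\frac1{2i}\big(\widetilde W_{\Sigma_w}(u+s,v)-\widetilde W_{\Sigma_w}(u-s,v)\big).$$

Restrict to the line of direction $\phi$ and multiply by $e^{-\gamma t^2}$. The two terms become
$$\exp\big(-\tfrac14(V_\phi t^2\pm2wst\cos\phi+ws^2)\big),\qquad V_\phi=w\cos^2\phi+w^{-1}\sin^2\phi+g .$$
Each is a multiple of a translate of $e^{-V_\phi t^2/4}$, the Fourier transform of $q_{\Sigma_w}(\cdot,\phi)$. As $V_\phi\ge(w+g)\cos^2\phi$, the multiple is at most $e^{-g_ws^2/4}$, where $g_w=gw/(g+w)$. Thus $|q_\Delta|\le e^{-g_ws^2/4}q_{\Sigma_w}$.

By (3), $\sum_k|\langle\psi_k,\psi^{w,0}\rangle|^2/\sigma_{k,k}<\infty$, so $\Sigma_w\le C\sigma$. Consequently
$$\int q_\Delta^2/q_\sigma\,d\mu\le Ce^{-g_ws^2/2}.\tag{17}$$

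For $x>0$ and $m\ge0$, concavity gives
$$Bm^{r/2}\le(1-r/2)Bx^r+b(x)\,m,\qquad b(x)=\tfrac r2Bx^{r-2}.\tag{18}$$
Also $|\Delta_{j,k}|\le|\langle\psi_j,\psi^{w,s}\rangle\langle\psi_k,\psi^{w,s}\rangle|$. Taking $x=s/2$, we get
$$\|\Delta\|_*\le\Lambda:=e^{(1-r/2)B(s/2)^r}\sum_ke^{2b(s/2)k}|\langle\psi_k,\psi^{w,s}\rangle|^2,$$
and $\Lambda\ge1$. By (10), $\sigma+\Delta/(\Lambda\log n)\in\mathcal R$ for large $n$. By (11) and (17),
$$\varphi_n^2(\sigma,\mathcal R)\ge\frac1{3\Lambda^2\log^2n}\qquad\text{provided that}\quad\Lambda^2e^{g_ws^2/2}\ge cn .$$

If $r<2$, take $s^2=(1+g/w)T_n^2$, so that $e^{g_ws^2/2}=n$. Here $b(s/2)\to0$, and (3) gives $\log\Lambda\sim B(s/2)^r$. As $w$ is arbitrarily large, (5) follows. Since $\varphi_n(\mathcal R)\le\varphi_n(\mathcal S)$, so does Theorem 2-(1).

If $r=2$, then (3) gives $\Lambda=Ce^{a_ws^2/4}$ with $a_w=1/(\coth B-1/w)$. Take $s^2=2\log n/(a_w+g_w)$. Then $\Lambda^2=C^2n^{a_w/(a_w+g_w)}$, and this exponent tends to $\theta_+$ as $w\uparrow\coth B$. □

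***Proof of Theorem 2-(2), lower bound.*** Here $r<1$, and we write $T=T_n$. The null state will depend on $n$.

*Step 1: the null state.* Fix $\epsilon\in]0,1/2[$ and define
$$I=\{k:\ T+\log T\le R_k\le T+T^{1-r}\log T\},$$
$$f=\sum_{k\in I}f_k\psi_k,\qquad f_k=\sqrt{(1-2\epsilon)L}\;e^{-BR_k^r/2}.$$
By (9), $\|f\|^2\sim(1-2\epsilon)G(T)$. With $a=1-\epsilon-\|f\|^2$, put
$$\tau=aE_{0,0}+|f\rangle\langle f|+\epsilon\sigma .$$
For $j,k\in I$, Taylor's formula gives
$$(j+k)^{r/2}-\tfrac12(R_j^r+R_k^r)=O(T^{-r}\log^2T).$$
Hence $\tau\in\mathcal R$ for large $n$. Since $\sum_kf_k^2/\sigma_{k,k}\le CT^2$, we also have $\epsilon\sigma\le\tau\le CT^2\sigma$.

*Step 2: a low-pass filter.* Fix $r'\in]r,1[$, and let $a_i=c\,i^{-1/r'}$ with $\sum_{i\ge1}a_i=1$. Let $\vartheta$ be the density of $\sum_ia_iU_i$, where the $U_i$ are independent and uniform on $[-1,1]$. It is even and supported in $[-1,1]$, and its Fourier transform is $\widehat\vartheta(\zeta)=\prod_i\sin(a_i\zeta)/(a_i\zeta)$.

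At $\zeta=y+is$, the $i$-th factor has modulus at most $e^{a_i|s|}\min(1,1/(a_i|y|))$. Counting the indices with $a_i|y|\ge e$, we get for every $K>0$
$$|\widehat\vartheta(y+is)|\le C_Ke^{|s|-K|y|^r}.\tag{19}$$

Let $\omega$ be the convolution of the indicator of the disc $\{|\alpha|\le T+5\}$ with $\vartheta\otimes\vartheta$. Then $0\le\omega\le1$, with $\omega=1$ for $|\alpha|\le T+3$ and $\omega=0$ for $|\alpha|\ge T+7$. Define $\mathcal K$ by $\widetilde W_{\mathcal KA}=\omega\widetilde W_A$. By Fourier inversion, (2) and (19),
$$\mathcal KA=\int h(\alpha)\,D(\alpha)AD(\alpha)^*\,d\alpha,$$
where $h$ is real and $|h(\alpha)|\le C_KT^2e^{-K|\alpha|^r}$ for every $K$.

*Step 3: the alternative.* Put $\Delta_0=|\psi_0\rangle\langle f|+|f\rangle\langle\psi_0|$. For $k\in I$, Lemma 1-(3) and (1) give
$$\|\mathcal KE_{0,k}\|_2\le\nu_n:=(T+7)e^{-(\log T-7)^2/4}.$$
This decreases faster than every power of $T$. In particular, $\|\mathcal K\Delta_0\|_2\le CT\nu_n\|f\|=o(\|f\|)$.

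By subadditivity of $x^r$, Lemma 1-(3) also gives
$$|\langle\psi_j,D(\alpha)\psi_k\rangle|\le C_K\exp\big(K|\alpha|^r-K(R_j-R_k)_+^r\big).$$
Using the bound on $h$ with $3K$ in place of $K$, we get
$$|(\mathcal KE_{0,k})_{i,j}|\le C_KT^2\exp\big(-KR_i^r-K(R_j-R_k)_+^r\big).$$
The same entry is at most $\nu_n$. Take the geometric mean of these two bounds, with $K=B+2$, and use $R_j^r\le R_k^r+(R_j-R_k)_+^r$. This gives
$$\sum_{i,j}e^{B(R_i^r+R_j^r)/2}|(\mathcal K\Delta_0)_{i,j}|\le CT\sqrt{\nu_n}\sum_{k\in I}\sum_{i,j}e^{-R_i^r-(R_j-R_k)_+^r}\le CT^5\sqrt{\nu_n}\to0 .$$
Therefore $\pm\mathcal K\Delta_0\le\epsilon\sigma$ for large $n$.

Set $\Delta=\sqrt a\,(\Delta_0-\mathcal K\Delta_0)$. Then $\widetilde W_\Delta$ vanishes on $|\alpha|\le T+3$, so $\operatorname{Tr}\Delta=0$. Also
$$\tau\pm\Delta=|\sqrt a\psi_0\pm f\rangle\langle\sqrt a\psi_0\pm f|+\epsilon\sigma\mp\sqrt a\,\mathcal K\Delta_0\ \ge0 .$$
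Thus $\tau+\Delta$ is a state, and
$$\|\Delta\|_2^2\sim2(1-\epsilon)(1-2\epsilon)G(T),\qquad|p_\Delta|\le p_\tau\le CT^2p_\sigma.\tag{20}$$

*Step 4: the two states cannot be distinguished.* The function $\omega_1=\mathbb 1_{\{|s|\ge T+2\}}*\vartheta$ equals 1 for $|t|\ge T+3$. Hence $q_\Delta(\cdot,\phi)=p_\Delta(\cdot,\phi)*h_1$, where $h_1$ has Fourier transform $e^{-\gamma t^2}\omega_1(t)$. Write $t=s+u$ and $e^{-\gamma u^2}=Ee^{iu\sqrt{2\gamma}\xi}$. Then
$$h_1(z)=\frac1{2\pi}\int_{|s|\ge T+2}e^{-\gamma s^2-isz}\;E\,\widehat\vartheta\big(\sqrt{2\gamma}\,\xi-z+2i\gamma s\big)\,ds .$$
By (19), $|h_1(z)|\le Ce^{-\gamma(T+1)^2}e^{-B|z|^r}$.

We have $E_\sigma e^{3B|X|^r/4}<\infty$, by Lemma 1-(1) and $|X|^r\le R_k^r+(|X|-R_k)_+^r$. With (20), this gives
$$|q_\Delta(z,\phi)|\le CT^2e^{-\gamma(T+1)^2}e^{-3B|z|^r/4}.$$

For $|z|\ge1$, (18) with $x=|z|$ and $m=R_k^2$ yields $\sigma\ge\sigma_0e^{-(1-r/2)B|z|^r}\Theta_{b(|z|)}$. The density $q_{\Theta_b}$ is centered Gaussian with variance $(\coth b+g)/2$, and $1/b\le\coth b\le1+1/b$. Hence
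$$q_\tau(z,\phi)\ge\epsilon\, q_\sigma(z,\phi)\ge c(1+|z|)^{-1}e^{-B|z|^r}.$$
This also holds for $|z|\le1$, because $\sigma\ge\sigma_0E_{0,0}$. Since $e^{2\gamma T^2}=n$,
$$n\int q_\Delta^2/q_\tau\,d\mu\le CT^4e^{-4\gamma T}\to0 .$$
We conclude by (11), (20) and (9), letting $\epsilon\downarrow0$. □

### *4.2. Proof of the Propositions*

***Proof of Proposition 1.*** If $R_j+R_k\le S$, then $|j-k|\le T^2$. By (1) and Lemma 1-(2),
$$\|E_{j,k}-\Pi_TE_{j,k}\|_2^2\le\int_T^\infty te^{-(t-S)^2/2}dt\le\frac T{T-S}e^{-(T-S)^2/2}\le T^{-7}.$$
There are at most $T^4$ such pairs. Let $A'$ be the part of $A$ supported on them. The Cauchy–Schwarz inequality gives $\|A'-\Pi_TA'\|_2\le T^{-3/2}\|A\|_2$. Since $\|A-A'\|_2=\mathcal B_T(A)$, we get
$$\|A-\Pi_TA\|_2\le T^{-3/2}\|A\|_2+\mathcal B_T(A).\qquad\square$$

***Proof of Proposition 2.*** Let $m=E_\rho\Psi_1-E_\tau\Psi_1$. The value $m(t,d)$ is the $d$-th angular Fourier coefficient of $\widetilde W_{\rho-\tau}$. So $E_\rho M_n=\|m\|^2=\delta_T^2(\rho)$ by (1).

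Let $\Gamma$ be the covariance operator of $\Psi_1$ under $\rho$. Hoeffding's decomposition gives
$$\operatorname{Var}_\rho M_n=\frac4n\langle m,\Gamma m\rangle+\frac2{n(n-1)}\|\Gamma\|_2^2 .$$
It suffices to prove $\|\Gamma\|_2\le nt_n^2$. Since $0\le\Gamma\le E_\rho(\Psi_1\otimes\Psi_1)$,
$$\|\Gamma\|_2^2\le E_\rho\langle\Psi_1,\Psi_2\rangle^2=E_\rho K^2(Z_1-Z_2,\Phi_1-\Phi_2),$$
where
$$K(z,\phi)=\sum_{|d|\le T^2}e^{-id\phi}\int_{-T}^T\frac{|t|}2e^{2\gamma t^2+itz}dt .$$
Plancherel's formula gives $\int K^2d\mu\le\pi T^5e^{4\gamma T^2}$.

By the Cauchy–Schwarz inequality, the density of $(Z_1-Z_2,\Phi_1-\Phi_2)$, with phases taken modulo $2\pi$, is bounded by
$$\int q_\rho^2\,d\mu\le\frac1{2\pi}\int_{\mathbb R}\int_0^{2\pi}|\widetilde W_\rho(t\cos\phi,t\sin\phi)|^2\frac{d\phi}{2\pi}dt\le\frac2\pi .$$
Here we used $|\widetilde W_\rho|\le1$ for $|t|\le1$, and (1) with $\|\rho\|_2\le1$ for $|t|>1$. Thus $\|\Gamma\|_2^2\le2T^5e^{4\gamma T^2}\le n^2t_n^4$.

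We turn to the errors. Daniels' theorem [7] states that the empirical distribution function $\widehat U_n$ of independent uniform variables satisfies $P(\sup_{0<u\le1}\widehat U_n(u)/u\ge\kappa)=1/\kappa$ for $\kappa\ge1$. Under $\tau$, the variables $F_\tau(|Z_\ell|)$ are uniform, and $\widehat F_n(y)\le\widehat U_n(F_\tau(y))$. With Chebyshev's inequality for $M_n$, this gives
$$P_\tau[\Omega_n=1]\le1/\kappa+4/\kappa^2\le5/\kappa .$$

Let $\rho\notin\mathcal U_n$. If $\delta_T^2(\rho)>2\kappa t_n^2$, acceptance forces $M_n<\delta_T^2(\rho)/2$. This has probability at most $8/\kappa+4/\kappa^2\le12/\kappa$.

Otherwise $F_\rho(y)>2\kappa F_\tau(y)+\kappa/n$ for some $y$, and acceptance forces $\widehat F_n(y)<F_\rho(y)/2$. This has probability at most $4/(nF_\rho(y))\le4/\kappa$. So the two errors add up to at most $17/\kappa=\lambda$. □

***Proof of Proposition 3.*** (1) Under $E_{k,k}$, we have $EX^2=k+\frac12$ and $EX^4=\frac34(2k^2+2k+1)\le3(EX^2)^2$. The Paley–Zygmund inequality gives $P(|X|\ge R_k/2)\ge1/12$. The noise is symmetric and independent of $X$, so $F_{E_{k,k}}(y)\ge1/24$ when $R_k\ge2y$. Multiply by $\rho_{k,k}$ and sum.

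(2) Let $A=\frac1{2\pi}\int_{|\alpha|\le x}D(\alpha)E_{0,0}D(\alpha)^*d\alpha$. This operator is diagonal, with
$$A_{k,k}=\int_0^xe^{-t^2/2}\frac{(t^2/2)^k}{k!}\,t\,dt=P(N_x>k).$$
Hence $1-\operatorname{Tr}(\rho A)=E\,G_\rho(\sqrt{2N_x})$, and likewise for $\tau$.

By (2), $\widetilde W_A$ is radial and $|\widetilde W_A(\alpha)|\le\frac{x^2}2e^{-|\alpha|^2/4}$. So $\|A\|_2\le x^2/2$ and $\|A-\Pi_TA\|_2\le\frac{x^2}2e^{-T^2/4}$. As $\|\rho-\tau\|_2\le2$,
$$|\operatorname{Tr}((\rho-\tau)A)|\le x^2\big(\delta_T(\rho)+e^{-T^2/4}\big).$$
Finally, $E\,G_\rho(\sqrt{2N_x})\ge(1-e^{-u^2/2})G_\rho(x+u)$ by (15).

(3) The Plancherel–Rotach formula [18, Theorem 8.22.9(b)] implies that, for large $k$ and uniformly for $s$ in compact subsets of $]0,\infty[$,
$$\psi_k^2\big(\sqrt{2k+1}\cosh s\big)\ge ck^{-1/2}e^{-(2k+1)(\sinh s\cosh s-s)}.$$
Integrating over $s\in[b,b+1/k]$ gives, under $E_{k,k}$,
$$P(X\ge R_k\cosh b)\ge ck^{-1}e^{-R_k^2(\sinh b\cosh b-b)}.$$
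The usual lower bound on the Gaussian tail gives
$$P(\sqrt{2\gamma}\,\xi\ge gR_k\sinh b)\ge ck^{-1/2}e^{-gR_k^2\sinh^2b}.$$
Multiply the two bounds, and note that $R_k^2(\sinh b\cosh b+g\sinh^2b)=y^2/(\coth b+g)$. We obtain
$$F_{E_{k,k}}(y)\ge c(1+k)^{-2}\exp\Big(bR_k^2-\frac{y^2}{\coth b+g}\Big).$$
Decreasing $c$ covers the finitely many small $k$. Since $F_\rho\ge\rho_{k,k}F_{E_{k,k}}$, the result follows. □

## 5. Appendix

***Proof of Lemma 1.*** The annihilation operator $\mathbf a=(\mathbf Q+i\mathbf P)/\sqrt2$ preserves the span of $\psi_0,\dots,\psi_k$ and has norm $\sqrt k$ on it.

(1) Normal ordering gives
$$\langle\psi_k,e^{s\mathbf Q}\psi_k\rangle=e^{s^2/4}\|e^{s\mathbf a/\sqrt2}\psi_k\|^2\le e^{s^2/4+R_k|s|}.$$

(2) The modulus depends only on $t=|\alpha|$, so we may take $D(\alpha)$ to be a translation. For $s\ge0$, the Cauchy–Schwarz inequality and part (1) give
$$\int|\psi_j(x)\psi_k(x+t)|\,dx\le e^{-st}\|e^{-s\mathbf Q}\psi_j\|\,\|e^{s\mathbf Q}\psi_k\|\le e^{s^2-s(t-R_j-R_k)}.$$
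Take $s=(t-R_j-R_k)_+/2$.

(3) We have $D(\alpha)^*\mathbf aD(\alpha)=\mathbf a+\zeta$ with $|\zeta|=|\alpha|/\sqrt2$. Hence $\|\mathbf a^mD(\alpha)\psi_k\|^2\le\nu^m$, where $\nu=(R_k+|\alpha|)^2/2$. For $z\ge1$,
$$\sum_jz^j|\langle\psi_j,D(\alpha)\psi_k\rangle|^2=\sum_m\frac{(z-1)^m}{m!}\|\mathbf a^mD(\alpha)\psi_k\|^2\le e^{(z-1)\nu}.$$
The right side is the generating function of the Poisson law of mean $\nu$. The Chernoff bound used for (15) gives $|\langle\psi_j,D(\alpha)\psi_k\rangle|^2\le e^{-(R_j-R_k-|\alpha|)_+^2/2}$. □
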